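\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}

\begin{document}

\title{Convergence of Ground-to-Satellite Federated Learning: A Short Proof by Swapping Two Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satellites can assist federated learning (FL) in remote areas by training on offloaded data and averaging the resulting models. Han, Hosseinalipour, Love, Chiang and Brinton stated a non-convex convergence bound for such a scheme in terms of mini-batch sizes and data variances. We give a short, self-contained proof of this result, with a necessary correction to its noise constant. The proof adds a single observation to the usual descent step: exchanging a sample inside a mini-batch with one outside preserves the distribution of the batch. This replaces both the finite-population covariance calculation and the comparison of gradient variance with data variance. A two-round example shows that the printed bound can fail unless the data variability parameter is squared and each cluster is normalized by its own size. We prove the corrected bound under the original assumptions, with twice the learning-rate range and at most half the noise term. The printed bound follows in the whole parameter range where its original derivation is justified.
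\end{abstract}

\begin{IEEEkeywords}
Federated learning, satellite networks, convergence analysis, exchangeable pairs
\end{IEEEkeywords}

\section{Introduction}
In the federated learning (FL) scheme of Han \emph{et al.}~\cite{han}, ground clients hand part of their data to satellites, both sides train in parallel, and the models are averaged within and then across clusters. The main theoretical result, \cite[Theorem~1]{han}, bounds the average squared gradient norm along the iterates. Its noise term depends on the sample variances of the data and vanishes for full batches.

\subsection{Motivation and Challenge}
\textbf{Motivation: Where the work lies.} Once the gradient noise is bounded, convergence follows from the descent argument of Ghadimi and Lan~\cite{gl}. The substance of the theorem is therefore the noise bound, which \cite{han} obtains in two stages. A finite-population formula first expresses the mini-batch error through the sample variance of the gradients. A second estimate, attributed to a proof in~\cite{chang}, compares that variance with the variance of the data. Neither stage is proved in~\cite{han}.

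\textbf{Key questions.} The hypothesis on the data concerns pairs of samples. Can the mini-batch error be read off directly from one pair, with no intermediate variance? Which noise constant does this give?

\subsection{Main Contributions}
\begin{itemize}
\item We prove a convergence bound (Theorem~\ref{thm:main}) from one swap and one descent inequality. The entire proof is Appendix~\ref{app:main}. It uses no sampling formula, joint inclusion probability or expansion of a double sum, and it treats clients and satellites together.
\item We show that \cite[Theorem~1]{han} is false as printed, for two separate reasons (Proposition~\ref{prop:counter}). Its noise constant must therefore be corrected in any proof.
\item We deduce the corrected theorem with no additional hypothesis, and the printed inequality in a parameter range larger than the one its derivation supports (Corollary~\ref{cor:han}).
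\end{itemize}

\subsection{Related Works}
\textbf{Convergence of FL.} The closest work is~\cite{han}, which we cite in its arXiv version. The sequel~\cite{sagin} studies a different algorithm with several local steps, and we know of no later proof of the theorem considered here. Our descent step is that of~\cite{gl}.

\textbf{Sampling without replacement.} The finite-population variance formula~\cite{cochran} is usually derived by computing covariances, either of inclusion indicators \cite[Lemma~4.1]{zm} or of successive draws~\cite{duan}. The shortest standard route to the theorem that we know takes this calculation, rewrites the gradient and data variances as sums over pairs in order to compare them, and then applies~\cite{gl}. The swap produces the pairwise form at once, and the data variance is a special case of the same identity.

\textbf{Exchangeable pairs.} That identity, (\ref{eq:swap}) below, is classical. It is the uniform case of the Sen--Yates--Grundy formula \cite{sen,yg}; see~\cite{clem} for survey sampling in stochastic gradient methods. It is also an equality case of the swap inequalities in \cite[Lemma~D.1]{song} and \cite[Lemma~28]{wang}. Our derivation is Stein's exchangeable-pair argument~\cite{stein}, in the form used by Chatterjee \cite[Theorem~1.5(i)]{chat}. We claim neither the identity nor the technique. Our contribution is the resulting proof of the FL bound and the correction of its statement.

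\subsection{Organization}
Section~\ref{sec:model} fixes the model and the algorithm. Section~\ref{sec:conv} states the bound and relates it to~\cite{han}, and Section~\ref{sec:concl} concludes. The appendices contain the main proof and the counterexample.

\section{System Model and Overview of Approach}\label{sec:model}
There are $J$ clusters. Cluster $j$ has $n_j\geq1$ samples, and $n=\sum_j n_j$. Samples are Euclidean vectors, and repeated values count as different samples. After offloading, each sample is held either by its client or by the satellites serving its cluster. We call each client, and the satellite side of each cluster, a \emph{node}. Nodes without data have weight zero and are omitted.

\textbf{Objective function.} Node $i$ lies in cluster $j(i)$ and holds a dataset $D_i$ of size $m_i$. In the notation of~\cite{han}, this dataset is $\hat D_k^c$ for a client and $\cup_{k\in G_j}\hat D_k^s$ for a satellite. Given a differentiable per-sample loss $\ell(x;\cdot)$, put
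\begin{equation}
\ell_i(\w)=\frac1{m_i}\sum_{x\in D_i}\ell(x;\w),\qquad p_i=\frac{m_i}{J\,n_{j(i)}}.
\end{equation}
Then $\sum_ip_i=1$, and the objective of~\cite{han} is $F=\sum_ip_i\ell_i$. We write $F^*$ for its minimum, $\w^0$ for the initial model, and $\Delta=F(\w^0)-F^*$.

\textbf{Training and aggregation.} In round $r$, node $i$ draws a mini-batch $B_i^r\subseteq D_i$ of prescribed size $1\leq\lambda_i^r\leq m_i$. As in the analysis of~\cite{han}, the batch is uniform among subsets of that size, given the earlier rounds. Different nodes need not draw independently. Each node takes one step of size $\eta_r$ from $\w^r$ using
\begin{equation}
\tilde\nabla\ell_i(\w^r)=\frac1{\lambda_i^r}\sum_{x\in B_i^r}\nabla\ell(x;\w^r).
\end{equation}
The models are averaged with weights $m_i/n_j$ inside cluster $j$ and with weights $1/J$ across clusters. A whole round is thus
\begin{equation}\label{eq:update}
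\w^{r+1}=\w^r-\eta_r\sum_ip_i\tilde\nabla\ell_i(\w^r).
\end{equation}

\textbf{Goal and overview of approach.} We need the mean squared error of $\tilde\nabla\ell_i$. Replacing one sample of the batch changes $\tilde\nabla\ell_i$ by a difference of two per-sample gradients, divided by $\lambda_i^r$. Assumption~\ref{as:data} below controls exactly this difference, and symmetry shows that its mean square determines that of the error.

\section{Convergence Analysis}\label{sec:conv}
We use the two assumptions of~\cite{han}.

\begin{assumption}\label{as:smooth}
(Smoothness) Every $\nabla\ell_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:data}
(Data variability) For every node $i$, all $x,y\in D_i$ and all $\w$,
$\|\nabla\ell(x;\w)-\nabla\ell(y;\w)\|\leq\rho\|x-y\|$.
\end{assumption}

Let $\bar x_i$ be the mean of $D_i$, and define
\begin{equation}
V_i=\frac{\sum_{x\in D_i}\|x-\bar x_i\|^2}{m_i-1},\qquad
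v_i^r=\Big(\frac1{\lambda_i^r}-\frac1{m_i}\Big)V_i,
\end{equation}
with $V_i=0$ if $m_i=1$. The quantity to be bounded is
\begin{equation}
\mathcal G_R=\frac1{\Gamma_R}\sum_{r=0}^{R-1}\eta_r\E\|\nabla F(\w^r)\|^2,\qquad
\Gamma_R=\sum_{r=0}^{R-1}\eta_r.
\end{equation}

\begin{theorem}\label{thm:main}
(Convergence bound) Under Assumptions \ref{as:smooth} and~\ref{as:data}, if $0<\eta_r\leq1/L$ for all $r$, then
\begin{equation}\label{eq:main}
\mathcal G_R\leq\frac{2\Delta}{\Gamma_R}+\frac{L}{\Gamma_R}\sum_{r=0}^{R-1}\eta_r^2\sigma_r^2,
\quad \sigma_r^2:=\rho^2\sum_ip_iv_i^r.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

The noise $\sigma_r^2$ decreases as the batches grow, is zero for full batches, and never exceeds $\rho^2\max_iV_i$. Hence $\mathcal G_R\to0$ whenever $\sum_r\eta_r=\infty$ and $\sum_r\eta_r^2<\infty$. This is the stationarity guarantee asserted in~\cite{han}.

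\textbf{Recovering the bound of Han \emph{et al.}} In our notation, \cite[Theorem~1]{han} states that for $\eta_r\leq1/(2L)$,
\begin{equation}\label{eq:printed}
\mathcal G_R\leq\frac{2\Delta}{\Gamma_R}+\frac{2L\Omega}{\Gamma_R}\sum_{r=0}^{R-1}\eta_r^2.
\end{equation}
The printed constant $\Omega$ and its corrected form $\Omega'$ are
\begin{align}
\Omega&=2\sum_{r=0}^{R-1}\sum_i\frac{\rho}{n}\,(m_i-1)v_i^r,\\
\Omega'&=2\sum_{r=0}^{R-1}\sum_i\frac{\rho^2}{J\,n_{j(i)}}\,(m_i-1)v_i^r.
\end{align}
Let $\kappa=n/(J\min_jn_j)\geq1$ measure the imbalance of the clusters.

\begin{corollary}\label{cor:han}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] Inequality (\ref{eq:printed}) always holds with $\Omega'$ in place of $\Omega$, even if $2L$ is lowered to $L$.
\item[(b)] Inequality (\ref{eq:printed}) holds as printed if $\rho\kappa\leq2$. If the batch sizes do not depend on $r$, then $\rho\kappa\leq2R$ suffices.
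\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Either $m_i\leq2(m_i-1)$ or $v_i^r=0$. Also $1/(Jn_j)\leq\kappa/n$. Therefore
\[
\sigma_r^2\leq\sum_{s=0}^{R-1}\sigma_s^2\leq\Omega'\leq\rho\kappa\,\Omega,
\]
and for fixed batch sizes the sum equals $R\sigma_r^2$. Substitute into~(\ref{eq:main}).
\end{IEEEproof}

\textbf{Why the correction is needed.} Two steps in the appendix of~\cite{han} account for the difference between $\Omega$ and $\Omega'$. Step $(e)$ there bounds the sample variance of the gradients by $2(1-1/m_i)\rho V_i$. Under Assumption~\ref{as:data} that variance can equal $\rho^2V_i$, so the step is valid in general only if $\rho<2$. Later, the weights $1/(Jn_j)$ are replaced by $1/n$, which is an upper bound for every $j$ only if $\kappa=1$. Corollary~\ref{cor:han}(b) contains this whole range. Without a restriction on $\rho\kappa$, the statement itself fails.

\begin{proposition}\label{prop:counter}
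(Counterexample) For every $\rho>0$ and every integer $n\geq8$, there is an instance satisfying Assumptions \ref{as:smooth} and~\ref{as:data}, with $\kappa=n/8$ and $\eta_r=1/(2L)$, in which the ratio of the left side of (\ref{eq:printed}) to its right side is $\rho\kappa/64$.
\end{proposition}
\begin{IEEEproof}
The instance is constructed in Appendix~\ref{app:counter}.
\end{IEEEproof}

Thus (\ref{eq:printed}) fails for $(\rho,\kappa)=(128,1)$ and for $(\rho,\kappa)=(1,128)$, so neither correction suffices alone. Note also that $\Omega$ contains a sum over rounds. For fixed batch sizes with $\Omega>0$, it is proportional to $R$. Since $R\sum_r\eta_r^2\geq\Gamma_R^2$, the right side of (\ref{eq:printed}) then diverges as $\Gamma_R\to\infty$. The stationarity guarantee therefore relies on the sharper form~(\ref{eq:main}).

\section{Conclusion}\label{sec:concl}
The convergence bound for ground-to-satellite FL follows from the standard descent inequality and a swap of two samples. The argument proves the theorem of~\cite{han} under its original assumptions once the noise constant is corrected, and an explicit example shows that a correction is unavoidable. The network enters only through $\sum_ip_i=1$, so the proof also covers any number of aggregation layers with fixed averaging weights.

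\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $r$, let $\E_r$ denote expectation given the earlier rounds, and put $e_i=\tilde\nabla\ell_i(\w^r)-\nabla\ell_i(\w^r)$. Uniform sampling gives $\E_re_i=0$, and (\ref{eq:update}) reads
\[
\w^{r+1}-\w^r=-\eta_r\Big(\nabla F(\w^r)+\sum_ip_ie_i\Big).
\]
By Assumption~\ref{as:smooth}, $\nabla F$ is $L$-Lipschitz. Integrating it along a segment gives $F(\w+\mathbf u)\leq F(\w)+\langle\nabla F(\w),\mathbf u\rangle+\frac L2\|\mathbf u\|^2$. Hence
\begin{align}
&\E_rF(\w^{r+1})-F(\w^r)\nonumber\\
&\ \leq-\Big(\eta_r-\frac{L\eta_r^2}2\Big)\|\nabla F(\w^r)\|^2+\frac{L\eta_r^2}2\E_r\Big\|\sum_ip_ie_i\Big\|^2\nonumber\\
&\ \leq-\frac{\eta_r}2\|\nabla F(\w^r)\|^2+\frac{L\eta_r^2}2\sum_ip_i\E_r\|e_i\|^2,\label{eq:descent}
\end{align}
where the last line uses $L\eta_r\leq1$ and the convexity of $\|\cdot\|^2$.

\textbf{(i) Swapping two samples.} Let $g$ be any vector-valued function on a set $D$ of $m$ samples, and let $g_A$ denote its average over $A\subseteq D$. Let $1\leq\lambda<m$. Put $D$ in uniformly random order, let $B$ consist of the first $\lambda$ samples, and let $X$ and $Y$ be the first and last samples of the order. Set
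\[
e=g_B-g_D,\qquad\delta=g(X)-g(Y).
\]
Given $B$, the sample $X$ is uniform in $B$ and $Y$ is uniform in $D\setminus B$. Since $g_D=\frac\lambda mg_B+(1-\frac\lambda m)g_{D\setminus B}$, we have
\begin{equation}\label{eq:cond}
e=\Big(1-\frac\lambda m\Big)\E[\delta\mid B].
\end{equation}
Swapping $X$ and $Y$ keeps the order uniform and turns $(e,\delta)$ into $(e-\delta/\lambda,-\delta)$. So $\E\langle e,\delta\rangle=\E\langle e-\delta/\lambda,-\delta\rangle$, that is, $\E\langle e,\delta\rangle=\E\|\delta\|^2/(2\lambda)$. Taking the inner product of (\ref{eq:cond}) with $e$, which depends only on $B$, and averaging gives
\begin{equation}\label{eq:swap}
\E\|g_B-g_D\|^2=\frac12\Big(\frac1\lambda-\frac1m\Big)\E\|g(X)-g(Y)\|^2.
\end{equation}

\textbf{(ii) Bounding $\E_r\|e_i\|^2$.} If $\lambda_i^r=m_i$, then $e_i=0$ and $v_i^r=0$. Otherwise take $D=D_i$. For $g(x)=x$ and $\lambda=1$, the left side of (\ref{eq:swap}) is $(1-1/m_i)V_i$, so $\E\|X-Y\|^2=2V_i$. For $g(x)=\nabla\ell(x;\w^r)$ and $\lambda=\lambda_i^r$, identity (\ref{eq:swap}) and Assumption~\ref{as:data} then give
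\[
\E_r\|e_i\|^2\leq\frac12\Big(\frac1{\lambda_i^r}-\frac1{m_i}\Big)\rho^2\,\E\|X-Y\|^2=\rho^2v_i^r.
\]

The last sum in (\ref{eq:descent}) is therefore at most $\sigma_r^2$, and
\[
\eta_r\E\|\nabla F(\w^r)\|^2\leq2\,\E[F(\w^r)-F(\w^{r+1})]+L\eta_r^2\sigma_r^2.
\]
Sum over $r<R$, use $F(\w^R)\geq F^*$, and divide by $\Gamma_R$ to get~(\ref{eq:main}).\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Take scalar samples, a scalar model and $\ell(x;w)=\frac12(w-\rho x)^2$. Both assumptions hold, with $L=1$. Use two clusters, each with one client and one satellite. In the first, the client holds $\{-1,1\}$ and the satellite holds $\{-2,2\}$. In the second, the two nodes hold $n-4$ samples in total, and each has at least two samples, with mean zero. Then $\kappa=n/8$ and $\nabla F(w)=w$.

The first client uses batches of size one, so it has $p_i=1/4$, $V_i=2$ and $v_i^r=1$. All other nodes use full batches. Choose $R=2$, $\eta_0=\eta_1=1/2$ and $w^0=0$. Then $\Delta=0$, $\Gamma_2=1$ and $w^1=\pm\rho/8$, so $\mathcal G_2=\rho^2/128$. The right side of (\ref{eq:printed}) equals $\Omega=4\rho/n=\rho/(2\kappa)$, and the ratio is $\rho\kappa/64$.

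For a non-convex instance, add $1-\cos u$ to the loss, where $u$ is a second model coordinate started at $0$. None of the quantities above changes.\hfill$\blacksquare$

\end{document}
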